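\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\be}{\mathbf{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cp}{\mathcal P}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\rs}{\mathrm{RS}}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf The high temperature region and the tricritical point}\\[1mm]
{\Large\bf of the $p$-spin model with external field}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the replica symmetric region of the Ising $p$-spin model for every $p\ge3$ and every external field $h>0$. The replica symmetric formula for the free energy holds if and only if $\beta\le\beta_c(h)$, and there is a unique tricritical field $h_T$ such that $\beta_c(h)$ lies on the Almeida-Thouless line if and only if $h\ge h_T$. For $h<h_T$ the symmetry breaks before this line is reached, through a discontinuous transition to a Parisi measure with two atoms. For $h\ge h_T$ the transition is continuous. Except for finitely many such $h$, the sign of an explicit quantity decides whether the Parisi measure just beyond the transition has two atoms or is supported by an interval, and both cases occur for every $p\ge 3$.
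\end{abstract}

\section{Introduction}

The extent of the high temperature region of the Sherrington-Kirkpatrick model with external field is now known. Lopatto \cite{L1} has shown that the replica symmetric formula holds up to the line of de Almeida and Thouless \cite{AT}, beyond which it was known to fail \cite{To}, and Kusuoka and Nakajima \cite{KN} have obtained the fluctuations of the overlap inside this region. For the $p$-spin model with $p\ge3$ and no field, the critical temperature was found by Chen \cite{C}, and Zhou \cite{Z1,Z2} has established the two transitions predicted by Gardner \cite{Ga}.

Much less is known when $p\ge3$ and a field is present, and this is the case we treat. We use the normalization of Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT}. For $\sigma\in\{-1,1\}^N$, let
$$
-H_N(\sigma)=\beta\Big(\frac{p!}{2N^{p-1}}\Big)^{\frac12}\sum_{i_1<\cdots<i_p}g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}+h\sum_{i\le N}\sigma_i ,
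$$
where the $g_{i_1,\ldots,i_p}$ are independent standard Gaussian variables and $\beta,h>0$. Set $p_N=N^{-1}\be\log\sum_\sigma e^{-H_N(\sigma)}$. It is proved in \cite{BMRT} that, for small $\beta$, $p_N$ converges to
$$
\rs(q)=\frac{\beta^2}{4}\big[1-pq^{p-1}+(p-1)q^p\big]+\log2+\be\log\cosh(h+\sqrt t\,Y),
$$
where $Y$ is standard Gaussian and $q$ solves
\begin{equation}\label{fix}
q=\be\tanh^2(h+\sqrt t\,Y),\qquad t=\frac{p\beta^2}{2}q^{p-1}.
\end{equation}
The same paper derives the Almeida-Thouless type condition
\begin{equation}\label{at}
\frac{p(p-1)}{2}\beta^2q^{p-2}\,\be\cosh^{-4}(h+\sqrt t\,Y)\le1,
\end{equation}
and suggests that equality in (\ref{at}) marks the end of the high temperature region.

Jagannath and Tobasco \cite{JT} later proved that (\ref{at}) is necessary for replica symmetry, and that for $h\ge h_0>0$ it is sufficient outside a bounded set of parameters. They also observed that the zero field results speak against its sufficiency in general; see \cite{MS} for counterexamples among mixed models. By the replica method, de Oliveira and Fontanari \cite{OF} had predicted that the line is the true boundary only beyond a tricritical point, where a discontinuous transition takes over (see also \cite{GNS}). To our knowledge the boundary has not been determined rigorously for any $p\ge3$. We will determine it for all of them.

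We first check that (\ref{fix}) has a solution satisfying (\ref{at}) exactly when $\beta$ is at most some value $\beta_\at(h)$, and that this solution is then unique. We next prove that the curve $\beta=\beta_\at(h)$ contains exactly one point $(\beta_T,h_T)$ at which
\begin{equation}\label{tri}
t\,\be\big[6\cosh^{-6}(h+\sqrt t\,Y)-4\cosh^{-4}(h+\sqrt t\,Y)\big]=\frac{p-2}{p-1}\,\be\cosh^{-4}(h+\sqrt t\,Y).
\end{equation}
This is the tricritical equation of \cite{OF}. Our main result (Theorem \ref{main}) states that, for all $p\ge3$, there is a continuous function $\beta_c$ on $(0,\infty)$ such that
$$
\lim_{N\to\infty}p_N=\rs(q)\ \mbox{ for some }q\in[0,1]\quad\Longleftrightarrow\quad\beta\le\beta_c(h),
$$
and that
$$
\beta_c(h)=\beta_\at(h)\ \mbox{ if }h\ge h_T,\qquad\quad \beta_c(h)<\beta_\at(h)\ \mbox{ if }0<h<h_T .
$$
For $h<h_T$, the value $\beta_c(h)$ is obtained from the unique solution of two explicit equations, and the two curves meet tangentially at $h_T$. Thus the suggestion of \cite{BMRT} is correct precisely for $h\ge h_T$. We also show that $h_T\sim\sqrt{3/2}\,\log p$ as $p\to\infty$, so that it fails at any fixed field once $p$ is large.

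We then identify the Parisi measure for $\beta$ slightly larger than $\beta_c(h)$ (Theorem \ref{beyond}). For $h<h_T$ it has two atoms, and the new atom appears at a positive distance from $q$. For $h\ge h_T$ its support grows continuously out of $q$. It then consists of two points if an explicit quantity $\Delta(h)$ is negative, and of an interval if $\Delta(h)$ is positive. The first case occurs near $h_T$ and the second for large $h$. Hence the one-step solution, expected in \cite{OF} to be correct near the whole transition line, is not correct in strong fields. The function $\Delta$ has finitely many zeros in $[h_T,\infty)$, and these fields are left aside. We prove that there is only one of them when $p$ is large, but not for every $p$. All our results concern the limiting free energy and the Parisi measure; we do not extend the central limit theorems of \cite{BMRT}.

Our starting point is the optimality criterion of \cite{JT}, which turns replica symmetry into a family of inequalities for a one-dimensional diffusion. The proof for $p=2$ in \cite{L1} uses a monotonicity that holds when $h\le t$. Here the tricritical point always lies in the opposite regime $h>t$. The main new ingredient is a log-concavity property in that regime (Theorem \ref{logc}), which we derive from total positivity and the Brascamp-Lieb inequality. It allows a local test at $q$ to decide global optimality on the Almeida-Thouless line. A second convexity argument shows that the outcome of the test changes only once along the line.

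The paper is arranged as follows. Section 2 recalls the Parisi formula, and Section 3 describes the Almeida-Thouless line. The log-concavity property is proved in Section 4, and the uniqueness of the tricritical point in Section 5. Section 6 contains the main theorem, Section 7 the study of the phases adjacent to the critical line, and Section 8 the asymptotics in $p$. The Appendix states three classical results that we use.

Throughout, $p\ge3$ is an integer and $h>0$. We write $f\asymp g$ when $f/g$ stays between two positive constants, which may depend on $p$.

\section{The Parisi formula}

In this section we recall the variational description of the free energy, and we specialize it to Dirac measures.

\subsection{Notations and definitions}

Set
$$
a=\frac1{p-1}\in\Big(0,\frac12\Big],\qquad B=\frac{p\beta^2}{2},\qquad m=\tanh,\qquad S=1-m^2=\cosh^{-2}.
$$
The disorder in $H_N$ has covariance $N\xi(R)+O(1)$, where $R$ is the overlap and $\xi(s)=\beta^2s^p/2$. We take $r=\xi'(s)$ as time variable, so that the overlap at time $r\ge0$ is
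$$
s(r)=(r/B)^a .
$$
For a probability measure $\mu$ on $[0,1]$, let $\zeta(r)=\mu([0,s(r)])$, and let $u$ solve
$$
\partial_ru+\tfrac12\big(u_{xx}+\zeta(r)u_x^2\big)=0,\qquad u(B,x)=\log\cosh x .
$$
For $r\ge B$ we have $\zeta=1$, and we extend the solution by $u=\log\cosh x-(r-B)/2$. The Parisi functional is
$$
\cp(\mu)=\log2+u(0,h)-\frac12\int_0^B\zeta(r)s(r)\,dr ,
$$
and a direct computation gives $\cp(\delta_q)=\rs(q)$ for all $q\in[0,1]$. Given a Brownian motion $W$, define $X$ by $X_0=h$ and $dX_r=\zeta(r)u_x(r,X_r)\,dr+dW_r$, and put
$$
\Gamma(r)=\be\,u_x(r,X_r)^2,\qquad G=\Gamma-s,\qquad \Psi(r)=\int_0^rG(w)\,dw .
$$
By It\^o's formula, $\Gamma'(r)=\be\,u_{xx}(r,X_r)^2$. Notice that $G(0)>0$ and that $G<0$ on $[B,\infty)$. We will use the following known facts.

\begin{proposition}\label{known}
\begin{enumerate}
\item[(i)] {\rm\cite{T,P,AC2}} We have $\lim_Np_N=\min\cp$. The minimizer is unique, and is called the Parisi measure.
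\item[(ii)] {\rm\cite[Proposition 1.1]{JT}} $\mu$ is the Parisi measure if and only if every $r$ such that $s(r)\in{\rm supp}\,\mu$ maximizes $\Psi$. At such points $r>0$, $G(r)=0$ and $G'(r)\le0$.
\item[(iii)] {\rm\cite[Propositions 1 and 2]{AC1}} We have $u_{xx}>0$. For $j\ge1$, $\partial_x^ju$ is bounded uniformly in $\mu$. The function $u$ and these derivatives depend continuously on $\mu$, for the weak topology and uniform convergence.
\end{enumerate}
\end{proposition}

Item (iii) also covers a varying $B$. Indeed, replacing the terminal time by a fixed $B_0>B$ while keeping $\zeta$ only adds a constant to $u$. In particular, by compactness and uniqueness, the Parisi measure depends continuously on $\beta$. We say that the model is {\it replica symmetric} when the Parisi measure is a Dirac mass. By (i), this is equivalent to $\lim_Np_N=\rs(q)$ for some $q$.

\subsection{Particular case: Dirac measures}

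It is convenient to take $(t,h)$ as free parameters, and to set
$$
c=\frac ht,\qquad q=q(t,h)=\be\,m^2(h+\sqrt t\,Y),\qquad B=B(t,h)=\frac{t}{q^{p-1}} .
$$
The solutions of (\ref{fix}) at a given $(\beta,h)$ correspond to the values of $t$ for which $B(t,h)=p\beta^2/2$. For $\mu=\delta_q$ we have $\zeta=1_{[t,\infty)}$, $s(r)=q(r/t)^a$ and $G(t)=0$. The process $X$ is a Brownian motion up to time $t$, so that we may write $X_t=h+\sqrt t\,Y$. After time $t$ we have $u_x=m$ and
\begin{equation}\label{sde}
dX_r=m(X_r)\,dr+dW_r .
\end{equation}
The transition density of (\ref{sde}) over a time $\lambda$ is
\begin{equation}\label{kernel}
e^{-\lambda/2}\,\frac{\cosh z}{\cosh x}\,\frac{e^{-(z-x)^2/2\lambda}}{\sqrt{2\pi\lambda}} .
\end{equation}
For $r\ge t$, let
$$
M_k(r)=\be\,S(X_r)^k,\qquad\theta=\frac{M_3}{M_2},\qquad\tau=\frac{M_4}{M_2}.
$$
It\^o's formula gives $M_k'=2k(k-1)M_k-k(2k-1)M_{k+1}$, where derivatives at $r=t$ are taken from the right. Hence $\Gamma'=M_2$ and
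\begin{equation}\label{der}
\frac{M_2'}{M_2}=4-6\theta,\qquad\frac{M_2''}{M_2}=16-96\theta+90\tau .
\end{equation}
The sign of $G'$ is that of $Q-1$, where $Q=\Gamma'/s'$. For $r\ge t$,
\begin{equation}\label{Q}
\frac{rQ'(r)}{Q(r)}=1-a-\chi(r),\qquad\mbox{with}\quad\chi(r)=r\big(6\theta(r)-4\big).
\end{equation}
Finally, set
$$
F(t,h)=tG'(t)=tM_2(t)-aq .
$$
Condition (\ref{at}) reads $F\le0$, and (\ref{tri}) reads $\chi(t)=1-a$.

\begin{lemma}\label{left}
If $F(t,h)\le0$, then $\Psi(r)<\Psi(t)$ for all $r<t$. Consequently, $\delta_q$ is the Parisi measure if and only if $F(t,h)\le0$ and $\Psi(r)\le\Psi(t)$ for all $r>t$.
\end{lemma}

\begin{pf}
On $[0,t]$ the process $u_{xx}(r,X_r)$ is a martingale, so $\Gamma'$ is nondecreasing. Since $s$ is strictly concave, $G$ is strictly convex there. As $G(t)=0$ and $G'(t)\le0$, we get $G>0$ on $[0,t)$. The second claim follows from Proposition \ref{known}(ii).
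\end{pf}

\section{The Almeida-Thouless line}

This section describes the set where $F\le0$. We write $\be[f]$ for $\be f(X_t)$, and $M_k$ for $M_k(t)$. The density of $X_t$ is an even function times $e^{cx}$, so that
\begin{equation}\label{odd}
\be[f]=\be\big[f(X_t)\tanh(cX_t)\big]\qquad\mbox{for odd }f .
\end{equation}
In particular $\be[mS^k]>0$. We also note that
\begin{equation}\label{dq}
\partial_hq=2\be[mS],\qquad\partial_tq=M_2-2\be[m^2S].
\end{equation}

\begin{proposition}\label{line}
\begin{enumerate}
\item[(i)] We have $\partial_hF<0<\partial_tF$. There is an increasing analytic bijection $t_\at$ of $(0,\infty)$ such that $F(t,h)$ has the sign of $t-t_\at(h)$.
\item[(ii)] For $t\le t_\at(h)$, we have $a\,\partial_t\log B\ge2\be[m^2S]/q>0$.
\item[(iii)] We have $h/t_\at(h)\to0$ as $h\to\infty$.
\end{enumerate}
\end{proposition}

\begin{pf}
First, $\partial_hF=-4t\be[mS^2]-2a\be[mS]<0$. Next write $F=(1-a)tM_2+a(tM_2-q)$. The first term has a positive derivative in $t$, because
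$$
tM_2=\sqrt{t/2\pi}\int e^{-(x-h)^2/2t}S(x)^2\,dx .
$$
For the second we use a computation from the appendix of \cite{L1}. We have $t\,\partial_tM_2=-2\be[(X_t-h)mS^2]$, so that by (\ref{dq})
$$
\partial_t(tM_2-q)=2\be\big[mS\,(m-X_tS)\big]+2h\be[mS^2].
$$
This is positive, since $m(x)-xS(x)$ has the sign of $x$.

For fixed $h$, $F$ tends to $-a\,m(h)^2$ as $t\to0$ and to $+\infty$ as $t\to\infty$. For fixed $t$, $F$ tends to $-a$ as $h\to\infty$, while $F(t,0)\ge(1-a)q>0$ by the Gaussian Poincar\'e inequality. The implicit function theorem gives (i).

If $F\le0$, then $a/t\ge M_2/q$. Since $a\,\partial_t\log B=a/t-\partial_tq/q$, (ii) follows from (\ref{dq}). Finally, $F(t,c_0t)\to-a$ as $t\to\infty$ for any fixed $c_0>0$, which gives (iii).
\end{pf}

Define $\beta_\at(h)$ by $p\beta_\at(h)^2/2=B(t_\at(h),h)$. Since $B(t,h)\to0$ as $t\to0$, the map $t\mapsto\beta$ is an increasing bijection from $(0,t_\at(h)]$ onto $(0,\beta_\at(h)]$. Hence (\ref{fix}) has a solution satisfying (\ref{at}) if and only if $\beta\le\beta_\at(h)$. This solution is then unique, and it is the smallest solution of (\ref{fix}).

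\section{A log-concavity property}

Our aim in this section is to show that $Q$ is unimodal on $[t,\infty)$. This will follow from the next result.

\begin{theorem}\label{logc}
If $h\ge t$, then for all $r\ge t$
\begin{equation}\label{elogc}
\frac{d^2}{dr^2}\log\big(\sqrt r\,M_2(r)\big)<0 .
\end{equation}
\end{theorem}

We will compare $X$ with the solution $X^y$ of (\ref{sde}) that starts from $y\ge0$ at time $0$. Quantities attached to $X^y$ carry the superscript $y$. They are defined for all $r>0$ and satisfy (\ref{der}).

\begin{lemma}\label{point}
Inequality (\ref{elogc}) holds for $M_2^y$, for all $y\ge0$ and $r>0$.
\end{lemma}

\begin{pf}
Let $U(x)=(x-y)^2/2r$. By (\ref{kernel}),
$$
\sqrt r\,M_2^y(r)=\frac{e^{-r/2}}{\sqrt{2\pi}\cosh y}\int e^{-U(x)}\cosh^{-3}x\,dx .
$$
Let $\nu$ be the probability measure proportional to the integrand. The second derivative in (\ref{elogc}) equals $r^{-2}(\var_\nu U-2\nu(U))$. By the Brascamp-Lieb inequality (Proposition \ref{BL}),
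$$
\var_\nu U\le\nu\Big(\frac{U'^2}{r^{-1}+3S}\Big)=\nu\Big(\frac{2U}{1+3rS}\Big)<2\nu(U),
$$
as required.
\end{pf}

\begin{lemma}\label{comp}
Let $r\ge t$. If $h\le t$, then $\theta(r)\ge\theta^0(r)$. If $h\ge t$, there exists $y\ge0$ such that $\theta(r)=\theta^y(r)$ and $\tau(r)\le\tau^y(r)$.
\end{lemma}

\begin{pf}
Let $f_r$ and $f^y_r$ be the densities of $|X_r|$ and $|X^y_r|$ on $(0,\infty)$. Up to positive constants,
$$
f_t(x)=e^{-x^2/2t}\cosh(cx),\qquad f_t^y(x)=e^{-x^2/2t}\cosh x\,\cosh(yx/t).
$$
For $r>t$, both densities are carried from time $t$ to time $r$ by the same kernel. By (\ref{kernel}), this kernel is $\cosh(xz/(r-t))$ times positive functions of $x$ and of $z$, so Proposition \ref{VD} applies to it.

\smallskip\noindent
{\bf Step 1:} The ratio $f_t/f^0_t$ is nonincreasing if $c\le1$ and nondecreasing if $c\ge1$. Applying Proposition \ref{VD} to $f_t-Af^0_t$ for all $A>0$, we see that $f_r/f_r^0$ has the same monotonicity. Now $\theta(r)$ is the mean of the decreasing function $S$ under the probability measure proportional to $S^2f_r$. Hence $\theta(r)\ge\theta^0(r)$ if $c\le1$, and $\theta(r)\le\theta^0(r)$ if $c\ge1$.

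\smallskip\noindent
{\bf Step 2:} Let $c\ge1$. The function $y\mapsto\theta^y(r)$ is continuous. It tends to $0$ as $y\to\infty$, being the mean of $S$ under a fixed measure with full support tilted by $e^{xy/r}$. By Step 1 we can choose $y$ with $\theta^y(r)=\theta(r)$. With $A=M_2(r)/M_2^y(r)$, the function $g=f_r-Af_r^y$ satisfies
\begin{equation}\label{orth}
\int_0^\infty S^2g\,dx=\int_0^\infty S^3g\,dx=0 .
\end{equation}
If $g\equiv0$, there is nothing more to prove. Otherwise (\ref{orth}) forces $g$ to change sign at least twice. On the other hand, for some $A_1,A_2>0$,
$$
e^{x^2/2t}(f_t-Af_t^y)(x)=A_1\cosh(cx)-A_2\cosh\big((1+\tfrac yt)x\big)-A_2\cosh\big(|1-\tfrac yt|x\big).
$$
At most one coefficient here is positive. Ordered by frequency, the coefficients therefore change sign at most twice, and if twice, in the order $(-,+,-)$. By Proposition \ref{VD} the same is true of $f_t-Af^y_t$, and then of $g$.

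Thus $g$ has the signs $(-,+,-)$, with changes at two points $x_1<x_2$. The function $(S-S(x_1))(S-S(x_2))$ has the opposite signs, so by (\ref{orth})
$$
\int_0^\infty S^4g\,dx=\int_0^\infty\big(S-S(x_1)\big)\big(S-S(x_2)\big)S^2g\,dx\le0 .
$$
This means that $\tau(r)\le\tau^y(r)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{logc}]
By (\ref{der}), $(\log M_2)''=16-96\theta+90\tau-(4-6\theta)^2$. Fix $r$ and choose $y$ as in Lemma \ref{comp}. Then $(\log M_2)''(r)\le(\log M_2^y)''(r)$, and Lemma \ref{point} applies.
\end{pf}

\begin{corollary}\label{uni}
Assume $F(t,h)\le0$.
\begin{enumerate}
\item[(i)] If $h\le t$, then $\chi>1-a$ on $[t,\infty)$.
\item[(ii)] In all cases there is $r_1\in[t,\infty]$ such that $Q'>0$ on $[t,r_1)$ and $Q'<0$ on $(r_1,\infty)$. Moreover $r_1=t$ if and only if $\chi(t)\ge1-a$.
\end{enumerate}
\end{corollary}

\begin{pf}
Inequality (\ref{elogc}) says that $(\chi(r)-\frac12)/r$ has a positive derivative. Since $p\ge3$, we have $1-a\ge\frac12$. Therefore, once $\chi$ has reached the level $1-a$, it is strictly increasing. With (\ref{Q}) this proves (ii) for $h\ge t$. By Lemma \ref{point}, $\chi^0$ has the same property on $(0,\infty)$.

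Now let $h\le t$, and suppose that $\chi^0(t)\le1-a$. Then $\chi^0<1-a$ on $(0,t)$, so $r^{1-a}M_2^0(r)$ is strictly increasing on $(0,t]$. It follows that $\int_0^tM_2^0\,dr<tM_2^0(t)/a$. Since $|X_t^0|$ has the law of $|t+\sqrt t\,Y|$, we obtain
$$
F(t,t)=tM_2^0(t)-a\int_0^tM_2^0(r)\,dr>0 .
$$
This contradicts $F(t,t)\le F(t,h)\le0$. Hence $\chi^0>1-a$ on $[t,\infty)$, and $\chi\ge\chi^0$ there by Lemma \ref{comp}. This proves (i), and (ii) for $h\le t$.
\end{pf}

\section{The tricritical point}

We parametrize the Almeida-Thouless line by $t$. Let $h(t)$ be the inverse function of $t_\at$, and let $\omega(t)$ be the value of $\chi(t)$ for the parameters $(t,h(t))$. The main aim of this section is the following result.

\begin{theorem}\label{tric}
There is a unique $t_T>0$ such that $\omega(t_T)=1-a$. We have $\omega<1-a$ on $(0,t_T)$, $\omega>1-a$ on $(t_T,\infty)$, and $\omega'(t_T)>0$. Moreover, $G'''(t_T)<0$ for the parameters $(t_T,h(t_T))$.
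\end{theorem}

We set $h_T=h(t_T)$ and $\beta_T=\beta_\at(h_T)$. Before the proof, we need some notation and a lemma. Let
$$
\Lambda(t,h)=-\log\int e^{-(x-h)^2/2t}S(x)^2\,dx ,
$$
and let $\nu$ be the probability measure proportional to the integrand. Then $\theta(t)=\nu(S)$ and $M_2(t)=(2\pi t)^{-1/2}e^{-\Lambda}$. The function $(x-h)^2/2t+4\log\cosh x$ is jointly convex in $(x,t,h)$, so $\Lambda$ is convex by Proposition \ref{Pre}. Denote partial derivatives by subscripts, and put
$$
\kappa=\Lambda_h=\frac{\nu(h-x)}{t}=4\nu(m)>0,\qquad v=\frac{\var_\nu x}{t},\qquad w=t\kappa^2 .
$$
Differentiating under the integral, we get
\begin{equation}\label{Lam}
\Lambda_{hh}=\frac{1-v}{t},\qquad\Lambda_t=-\frac{v+w}{2t}=\frac12\Big(\kappa_h-\kappa^2-\frac1t\Big).
\end{equation}
Since $(S^2)''=16S^2-20S^3$, the heat equation gives $-\frac1{2t}-\Lambda_t=8-10\,\theta(t)$. Therefore
\begin{equation}\label{om}
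\chi(t)=\frac{3}{10}+t\Big(\frac45+\frac35\Lambda_t\Big)=\frac{8t+3-3(v+w)}{10}.
\end{equation}

\begin{lemma}\label{ghs}
For $t,h>0$, we have $\kappa_t\le-\kappa\kappa_h$ and $\kappa\ge c(1-v)$.
\end{lemma}

\begin{pf}
We use a maximum principle, in the spirit of \cite{EMN}. By (\ref{Lam}), $\kappa_t=\frac12\kappa_{hh}-\kappa\kappa_h$. Hence $\psi=\kappa_{hh}$ solves
$$
\psi_t=\tfrac12\psi_{hh}-\kappa\psi_h-3\kappa_h\psi .
$$
We have $\kappa=-\partial_h\log\be S^2(h+\sqrt t\,Y)$, and each derivative of $S^2$ is bounded by a multiple of $S^2$. So $\kappa$ and its derivatives in $h$ are bounded, and continuous up to $t=0$. Since $\kappa$ is odd in $h$, $\psi(t,0)=0$. Also $\psi(0,h)=4m''(h)\le0$ for $h\ge0$. Thus $\psi\le0$ for $h\ge0$, which is the first claim. The second follows because $\kappa$ is concave in $h\ge0$ and vanishes at $0$, so that $\kappa\ge h\kappa_h=c(1-v)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{tric}]
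We have $\omega(t)\le2t$, so $\omega<1-a$ for small $t$. For large $t$, $\omega>1-a$ by Proposition \ref{line}(iii) and Corollary \ref{uni}(i). It is therefore enough to show that $\omega'(t)>0$ and $G'''(t)<0$ whenever $\omega(t)=1-a$. Fix such a $t$. By Corollary \ref{uni}(i) we have $c>1$.

By Theorem \ref{logc} and $\frac12\le1-a$,
\begin{equation}\label{third}
\frac{M_2''(t)}{M_2(t)}<\frac1{2t^2}+\frac{(1-a)^2}{t^2}\le\frac{(1-a)(2-a)}{t^2}=\frac{s'''(t)}{s'(t)} .
\end{equation}
Since $s'(t)=M_2(t)$ on the line, this gives $G'''(t)<0$. We divide the study of $\omega'$ into three steps. Write $b=1-2a\in[0,1)$ and $h'=h'(t)>0$.

\smallskip\noindent
{\bf Step 1:} {\it A priori bounds.} By (\ref{om}),
\begin{equation}\label{eight}
8t=2+5b+3(v+w),
\end{equation}
and in particular $t>\frac14$. We use Proposition \ref{BL}, then the convexity of $S\mapsto1/(1+4tS)$ on $[0,1]$, and then the identity $6t\,\theta(t)=4t+1-a$. This gives
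$$
v\le\nu\Big(\frac1{1+4tS}\Big)\le1-\frac{4t\,\theta(t)}{1+4t}=1-\frac23\Big(1-\frac{a}{1+4t}\Big).
$$
Together with Lemma \ref{ghs}, we obtain
\begin{equation}\label{apriori}
v\le\tfrac12,\qquad\kappa\ge1-v .
\end{equation}

\smallskip\noindent
{\bf Step 2:} {\it Reduction.} The convexity of $\Lambda$ gives $\Lambda_{tt}+2h'\Lambda_{th}+h'^2\Lambda_{hh}\ge0$. By Lemma \ref{ghs}, $\Lambda_{th}\le-\kappa\Lambda_{hh}$. Hence the derivative of $\Lambda_t$ along the line satisfies
$$
\Lambda_{tt}+h'\Lambda_{th}\ge-h'(\Lambda_{th}+h'\Lambda_{hh})\ge-h'(h'-\kappa)\frac{1-v}{t}.
$$
We now differentiate the first expression in (\ref{om}) along the line. Since $\omega-\frac3{10}=\frac{2+5b}{10}$, we get
$$
10\,t\,\omega'(t)\ge2+5b-D,\qquad\mbox{with}\quad D=6(1-v)\,t\,h'(h'-\kappa).
$$
It remains to prove that $D<2+5b$. We may assume that $h'>\kappa$.

\smallskip\noindent
{\bf Step 3:} {\it Bound on $D$.} Suppose first that $h'\le1$. Then $\kappa<1$ and $w<t$, so (\ref{eight}) and (\ref{apriori}) give $t<\frac7{10}+b$. Also $h'(h'-\kappa)\le1-\kappa\le v$. Thus $D\le6tv(1-v)\le\frac32t<2+5b$.

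Suppose now that $h'>1$. The equation of the line is $\sqrt{t/2\pi}\,e^{-\Lambda}=aq$. Taking its logarithmic derivative and using (\ref{Lam}), we get
$$
\frac{1+v+w}{2}-th'\kappa=\frac{t\,(\partial_tq+h'\partial_hq)}{q}.
$$
Since $c>1$, (\ref{odd}) gives $\be[mS]\ge\be[m^2S]$. By (\ref{dq}), the right-hand side is then at least $tM_2/q=a$. So $z=th'\kappa$ satisfies $w<z\le(b+v+w)/2$, and
$$
th'(h'-\kappa)=\frac{z(z-w)}{w}\le\frac{(b+v)^2-w^2}{4w}\le\frac{(b+v)^2}{4t(1-v)^2},
$$
where we used $w\ge t(1-v)^2$. By (\ref{eight}), and by concavity in $v\in[0,\frac12]$,
$$
8t(1-v)\ge(2+5b+3v)(1-v)\ge\frac{7+10b}{4}.
$$
Therefore
$$
D\le\frac{12(b+v)^2}{8t(1-v)}\le\frac{12(1+2b)^2}{7+10b}<2+5b .
$$
The last inequality is $12+48b+48b^2<14+55b+50b^2$.
\end{pf}

\section{Study of the free energy}

We can now prove our main result. For $r\ge t$, define
$$
\Phi(t,h,r)=B^a\big(\Psi(r)-\Psi(t)\big)=\int_t^r\big(B^a\,\Gamma(w)-w^a\big)\,dw ,
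$$
where $B=B(t,h)$ and $\Gamma$ is attached to $\delta_{q(t,h)}$. By (\ref{kernel}), $\Phi$ is an explicit Gaussian integral, and it is smooth on $\{r\ge t\}$.

\begin{theorem}\label{main}
Let $p\ge3$. There is a continuous function $\beta_c:(0,\infty)\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] If $\beta\le\beta_c(h)$, the Parisi measure is $\delta_q$ and $\lim_Np_N=\rs(q)$, where $q$ is the smallest solution of (\ref{fix}). If $\beta>\beta_c(h)$, then $\lim_Np_N<\rs(q)$ for every $q\in[0,1]$.
\item[(ii)] If $h\ge h_T$, then $\beta_c(h)=\beta_\at(h)$.
\item[(iii)] If $h<h_T$, then $\beta_c(h)<\beta_\at(h)$. The system
\begin{equation}\label{sys}
\Phi(t,h,r)=\partial_r\Phi(t,h,r)=0,\qquad0<t<t_\at(h),\quad r>t,
\end{equation}
has a unique solution $(t_c,r_*)$, and $p\beta_c(h)^2/2=B(t_c,h)$.
\item[(iv)] Let $q=s(t_c)$ and $q_*=s(r_*)$. As $h\uparrow h_T$,
$$
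q_*-q\asymp h_T-h,\qquad\beta_\at(h)-\beta_c(h)\asymp(h_T-h)^2 .
$$
\end{enumerate}
\end{theorem}

The following lemma excludes a return to replica symmetry when $\beta$ increases.

\begin{lemma}\label{mono}
If $t\le t_\at(h)$ and $r>t$, then $\partial_t\Phi(t,h,r)>0$.
\end{lemma}

\begin{pf}
The integrand defining $\Phi$ vanishes at $w=t$. So it suffices to show that $\partial_t\log(B^a\Gamma(w))>0$ for fixed $w>t$. Let $\lambda=w-t$, and let $g(\lambda,x)$ be the mean of $m^2$ after a time $\lambda$ for the diffusion (\ref{sde}) started at $x$. Then $\Gamma(w)=\be\,g(\lambda,X_t)$ and $\partial_\lambda g=\frac12g_{xx}+mg_x$. Hence
$$
\partial_t\Gamma(w)=\be\big[\tfrac12g_{xx}-\partial_\lambda g\big]=-\be[m\,g_x].
$$
Using (\ref{kernel}) and $\cosh(x+z)\cosh(x-z)=\cosh^2x+\sinh^2z$, we find
$$
1-g(\lambda,x)=S(x)J(x),\qquad J(x)=e^{-\lambda/2}\,\be\Bigg[\frac{\cosh(\sqrt\lambda\,Y)}{1+S(x)\sinh^2(\sqrt\lambda\,Y)}\Bigg].
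$$
The function $J$ takes values in $(0,1)$ and increases with $|x|$. Therefore $mg_x=2m^2SJ-SmJ'\le2m^2S$, and $\Gamma(w)>q$. With Proposition \ref{line}(ii),
$$
\partial_t\log\big(B^a\Gamma(w)\big)\ge2\be[m^2S]\Big(\frac1q-\frac1{\Gamma(w)}\Big)>0 ,
$$
which is the desired result.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Call $(t,h)$ {\it good} if $F\le0$ and $\Phi(t,h,r)\le0$ for all $r>t$. Call it {\it strictly good} if all these inequalities are strict. By Lemma \ref{left}, $\delta_{q(t,h)}$ is the Parisi measure if and only if $(t,h)$ is good. The good set is closed in $(0,\infty)^2$. The strictly good set is open: use $G'(t)=F/t<0$ for $r$ near $t$, $G<0$ for $r\ge B$, and compactness in between.

\smallskip\noindent
{\bf Step 1:} {\it Proof of (i).} If $t$ is so small that $B\le a$, then $s'\ge1>\Gamma'$ on $[t,B]$, and $(t,h)$ is good. Suppose that $(t_2,h)$ is good and $t_1<t_2$. By Lemma \ref{mono}, for every $r>t_1$,
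$$
\Phi(t_1,h,r)<\Phi(\min(r,t_2),h,r)\le0 ,
$$
so $(t_1,h)$ is strictly good. The good values of $t$ therefore form an interval $(0,t_c(h)]$, with $t_c(h)\le t_\at(h)$. The function $t_c$ is upper semicontinuous because the good set is closed. It is lower semicontinuous because the strictly good set is open. Define $\beta_c$ by $p\beta_c(h)^2/2=B(t_c(h),h)$. By Proposition \ref{known}(ii), the atom of a Dirac Parisi measure must satisfy (\ref{fix}) and (\ref{at}). Hence (i) follows from Section 3 and Proposition \ref{known}(i).

\smallskip\noindent
{\bf Step 2:} {\it The Almeida-Thouless line.} Let $t=t_\at(h)$, so that $Q(t)=1$. If $h\ge h_T$, then $\chi(t)\ge1-a$ by Theorem \ref{tric}. Corollary \ref{uni}(ii) gives $Q<1$ on $(t,\infty)$. Hence $G<0$ there, $t$ is the only maximizer of $\Psi$, and (ii) holds. If $h<h_T$, then $Q'(t)>0$, so $G>0$ immediately to the right of $t$. The point $(t,h)$ is then not good, and $t_c(h)<t_\at(h)$.

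\smallskip\noindent
{\bf Step 3:} {\it Proof of (iii).} Let $h<h_T$. The point $(t_c(h),h)$ is good, but not strictly good, and $F<0$ there. So $\Phi(t_c(h),h,\cdot)$ attains its maximum $0$ at some $r>t_c(h)$. This gives a solution of (\ref{sys}).

Conversely, let $(t,r)$ be any solution. Then $G(t)=G(r)=0$ and $\int_t^rG=0$, so $G$ also vanishes at some $r'\in(t,r)$. By Rolle's theorem, $Q=1$ at a point of $(t,r')$ and at a point of $(r',r)$. By Corollary \ref{uni}(ii), $Q>1$ between these two points and $Q<1$ elsewhere. It follows that $G$ is negative on $(t,r')$, positive on $(r',r)$ and negative on $(r,\infty)$, and that $G'(r)<0$. So $(t,h)$ is good but not strictly good, which forces $t=t_c(h)$. Moreover $r$ is the only zero of $\Phi(t,h,\cdot)$ in $(t,\infty)$. This proves (iii). We record for later use that
\begin{equation}\label{two}
\mbox{$t_c$ and $r_*$ are the only maximizers of $\Psi$,}\quad G'(t_c)<0,\quad G'(r_*)<0 .
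\end{equation}

\smallskip\noindent
{\bf Step 4:} {\it Proof of (iv).} Write $\Phi(t,h,t+\lambda)=\lambda^2\varphi(t,h,\lambda)$. The function $\varphi$ is smooth for $\lambda\ge0$, and at $\lambda=0$
$$
\varphi=\frac{B^aF}{2t},\qquad\varphi_\lambda=\frac{B^aG''(t)}{6},\qquad\varphi_{\lambda\lambda}=\frac{B^aG'''(t)}{12}.
$$
By Theorem \ref{tric}, $\varphi_{\lambda\lambda}(t_T,h_T,0)<0$. Let $\lambda_*=r_*-t_c$. As $h\uparrow h_T$, we have $t_c\to t_T$. Also $\lambda_*\to0$, because $r_*<B$ and, by Step 2, $\Psi$ has a single maximizer at the tricritical point. Since $\varphi=\varphi_\lambda=0$ at $(t_c,h,\lambda_*)$, Taylor's formula gives
$$
-\varphi(t_c,h,0)\asymp\lambda_*^2,\qquad\varphi_\lambda(t_c,h,0)\asymp\lambda_* .
$$
The first relation and $\partial_tF>0$ yield $t_\at(h)-t_c\asymp\lambda_*^2$. The second then yields $\varphi_\lambda(t_\at(h),h,0)\asymp\lambda_*$. On the line, $G''(t)=s'(t)(1-a-\omega(t))/t$ by (\ref{Q}), and this is of order $h_T-h$ because $\omega'(t_T)>0$. Hence $\lambda_*\asymp h_T-h$. We conclude using $s'>0$ and $\partial_tB>0$.
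\end{pf}

\section{Beyond the critical line}

In this section we describe the Parisi measure $\mu_\beta$ for $\beta$ slightly larger than $\beta_c(h)$. For $h\ge h_T$, let $t=t_\at(h)$, $\theta=\theta(t)$ and $\tau=\tau(t)$, and define
\begin{eqnarray*}
n_h&=&\frac{4(1-\theta)+(1-a)/t}{2\theta},\\
\Delta(h)&=&16-48(1+n_h)\theta+(36+48n_h+6n_h^2)\tau-\frac{(1-a)(2-a)}{t^2}.
\end{eqnarray*}
By Theorem \ref{tric}, $0<n_h\le1$, with $n_h=1$ only for $h=h_T$.

\begin{theorem}\label{beyond}
Let $p\ge3$ and $h>0$, and let $\delta_q$ be the Parisi measure at $\beta_c(h)$. There is $\varepsilon>0$ such that the following holds for $\beta_c(h)<\beta<\beta_c(h)+\varepsilon$. All limits are taken as $\beta\downarrow\beta_c(h)$.
\begin{enumerate}
\item[(i)] If $h<h_T$, then $\mu_\beta$ has exactly two support points. They converge to $q$ and to $q_*>q$, and the mass of the lower one tends to $1$.
\item[(ii)] If $h\ge h_T$, the support of $\mu_\beta$ shrinks to $\{q\}$. If $\Delta(h)<0$, it consists of exactly two points, and the mass of the lower one tends to $n_h$. If $\Delta(h)>0$, it is an interval of positive length.
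\end{enumerate}
Moreover, $\Delta(h_T)<0$, $\Delta(h)\to4/7$ as $h\to\infty$, and $\Delta$ has finitely many zeros in $[h_T,\infty)$.
\end{theorem}

The use of a third derivative to exclude gaps in the support, in Step 3 below, goes back to the work on the zero field models in \cite{L2,Z2}.

\medskip
\begin{pf}
Here $u,X,\zeta,G,\Psi$ are attached to $\mu_\beta$, and $t=t_c(h)$. We identify the support of $\mu_\beta$ with its preimage under $s$.

\smallskip\noindent
{\bf Step 1:} We know that $\mu_\beta\to\delta_q$. By Proposition \ref{known}(iii) and Gronwall's lemma, the expectation at $(r,X_r)$ of any polynomial in the spatial derivatives of $u$ converges, locally uniformly in $r$, to its value for $\delta_q$. In particular $\Psi$ converges locally uniformly, and $G$ converges in $C^1$ on compact subsets of $(0,\infty)$. So the support of $\mu_\beta$ eventually lies in any given neighborhood of the maximizers of the limiting $\Psi$. It has at least two points, by Theorem \ref{main}(i).

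If $h<h_T$, then by (\ref{two}) $G$ has at most one zero near each of $t_c$ and $r_*$. This proves (i). If $h\ge h_T$, the only maximizer in the limit is $t$, so the support shrinks to this point.

\smallskip\noindent
{\bf Step 2:} Let $h\ge h_T$ and $\Delta(h)\ne0$, and write $C=u_{xx}$. Along $X$,
$$
dC=-\zeta C^2\,dr+C_x\,dW,\qquad dC_x=-3\zeta CC_x\,dr+C_{xx}\,dW .
$$
Hence $G'$ is Lipschitz near $t$ and, almost everywhere,
$$
G''=2\be[C^3]\,(n-\zeta),\qquad\mbox{where}\quad n(r)=\frac{\be[C_x^2]-s''(r)}{2\be[C^3]} .
$$
The function $n$ is Lipschitz near $t$, and another application of It\^o's formula gives, almost everywhere,
\begin{equation}\label{dn}
2\be[C^3]\,n'=\be\big[C_{xx}^2-6(\zeta+n)CC_x^2+6n\zeta C^4\big]-s''' .
\end{equation}
For $\delta_q$ and $r=t$, we have $C=S$, $C_x^2=4S^2(1-S)$, $C_{xx}=4S-6S^2$ and $s'(t)=M_2(t)$. With these values $n=n_h$. If we also put $\zeta=n_h$, the right-hand side of (\ref{dn}) equals $M_2(t)\Delta(h)$.

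By Step 1, we can therefore choose first $\eta>0$, and then an open interval $I\ni t$, so that the following holds for $\beta$ close to $\beta_c(h)$. The support lies in $I$, we have $|n-n_h|<\eta$ on $I$, and $n'$ has the strict sign of $\Delta(h)$ almost everywhere on
$$
I_0=\{r\in I;\ |\zeta(r)-n_h|<\eta\}.
$$
Since $\zeta$ is nondecreasing, $I_0$ is an interval, possibly empty or reduced to a point. On $I$, we have $n-\zeta>0$ where $\zeta\le n_h-\eta$, and $n-\zeta<0$ where $\zeta\ge n_h+\eta$.

\smallskip\noindent
{\bf Step 3:} Suppose $\Delta(h)<0$. Then $n-\zeta$ is strictly decreasing on $I_0$. So on $I$ it is positive to the left of some point and negative to the right of it. Thus $G'$ has at most two zeros in $I$, and $G$ has at most three. Three support points would give five zeros of $G$, by Rolle's theorem applied to $\Psi$. Hence the support has exactly two points. The function $G$ has a third zero between them, so $n-\zeta$ changes sign there. The value of $\zeta$ between the two points is the mass of the lower one, and it therefore tends to $n_h$.

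Suppose $\Delta(h)>0$, and that two support points $r_1<r_2$ have no support point between them. On $(r_1,r_2)$ the function $\zeta$ is constant, so $n-\zeta$ either has a constant strict sign or is strictly increasing. In both cases,
$$
G'(r)<\max\big(G'(r_1),G'(r_2)\big)\le0\qquad\mbox{for }r_1<r<r_2 .
$$
This contradicts $G(r_1)=G(r_2)=0$. The support is therefore an interval, and (ii) is proved.

\smallskip\noindent
{\bf Step 4:} At $h_T$ we have $n_h=1$, and $\Delta(h_T)<0$ by (\ref{der}) and (\ref{third}). Next, $\theta$ and $\tau$ are ratios of the integrals
$$
I_k(c,1/t)=\int e^{cx-x^2/2t}S(x)^k\,dx .
$$
These are smooth in $(c,1/t)$ for $|c|<2k$, up to $1/t=0$. From the identity $(S^k)''=4k^2S^k-2k(2k+1)S^{k+1}$ we obtain, at $1/t=0$,
\begin{equation}\label{flat}
\theta=\frac{16-c^2}{20},\qquad\tau=\frac{36-c^2}{42}\,\theta .
\end{equation}
The expressions defining $n_h$ and $\Delta$ then become
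\begin{equation}\label{flatD}
n=\frac{2(4+c^2)}{16-c^2},\qquad\Delta_\infty(c)=\frac{8\,(8-6n-10n^2+5n^3)}{7(2+n)^2}.
\end{equation}
As $h\to\infty$, Proposition \ref{line}(iii) gives $c\to0$, so $\Delta(h)\to\Delta_\infty(0)=4/7$. Since $\Delta$ is analytic on $(0,\infty)$, it has finitely many zeros in $[h_T,\infty)$.
\end{pf}

\section{Large values of $p$}

We finish with the behavior of the tricritical point as $p$ grows. The physical field is $h/\beta$, so the next result agrees with the orders $\sqrt{p\log p}$ for the field and $\sqrt{p/\log p}$ for the temperature announced in \cite{OF}.

\begin{proposition}
As $p\to\infty$,
$$
h_T\sim\sqrt{\frac32}\,\log p,\qquad\beta_T^2\sim\frac{3\log p}{2p}.
$$
Moreover, for $p$ large enough, $\Delta$ has exactly one zero in $[h_T,\infty)$.
\end{proposition}

\begin{pf}
On the part $h\ge h_T$ of the line, we have $t>\frac14$ and $\theta>\frac23$. If $t_T$ remained bounded along a subsequence, the second inequality would keep $h_T$ bounded too. Then $a=tM_2/q$ could not tend to $0$. Hence $t_T\to\infty$. For fixed $t$, $\theta$ decreases with $c$, so (\ref{flat}) shows that $c^2\le\frac83+o(1)$ on this part of the line. At the tricritical point $\theta\to\frac23$, so $c^2\to\frac83$.

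In particular $c$ stays away from $2$, and the formula
\begin{equation}\label{Mk}
M_k=(2\pi t)^{-1/2}e^{-c^2t/2}I_k(c,1/t)
\end{equation}
shows that $M_1$ and $M_2$ are of the same order and tend to $0$. The equation $tM_2=aq$ then gives $t_T\sim\frac34\log p$, whence the claim on $h_T$. Also $(p-1)(1-q)=qM_1/(tM_2)\to0$. So $q^{p-1}\to1$ and $\beta_T^2\sim2t_T/p$.

The cubic in (\ref{flatD}) has a negative derivative on $[\frac12,1]$ and changes sign there. Thus $\Delta_\infty$ has a single zero $c_0$ in $[0,\sqrt{8/3}]$, with $c_0>0$ and $\Delta_\infty'(c_0)<0$. Consider any sequence of zeros of $\Delta$ in $[h_T,\infty)$, with $p\to\infty$. Along this sequence $t\to\infty$ and $c\to c_0$. Differentiating $tM_2=aq$ along the line with the help of (\ref{Mk}), we get
$$
\frac{c^2}2+tc\,\frac{dc}{dt}=o(1)\Big(1+t\Big|\frac{dc}{dt}\Big|\Big),
$$
so that $t\,dc/dt\to-c_0/2$. Since $\Delta$ is a smooth function of $(c,1/t,a)$, it follows that $t\,d\Delta/dt\to-c_0\Delta_\infty'(c_0)/2>0$. For large $p$, the derivative of $\Delta$ is therefore positive at each of its zeros. There is then at most one zero, and there is one by Theorem \ref{beyond}.
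\end{pf}

\section{Appendix}

We state here the three classical results used in Sections 4 and 5.

\begin{proposition}[Brascamp and Lieb \cite{BL}]\label{BL}
Let $\nu$ be a probability measure on $\R$ with density $e^{-V}$, where $V$ is $C^2$ and $V''>0$. Then $\var_\nu f\le\nu(f'^2/V'')$ for every $C^1$ function $f\in L^2(\nu)$.
\end{proposition}

\begin{proposition}[Pr\'ekopa \cite{Pr}]\label{Pre}
Let $O\subset\R^2$ be convex, and let $V$ be convex on $\R\times O$. Then $-\log\int e^{-V(x,\cdot)}dx$ is convex on $O$, provided that the integral is finite.
\end{proposition}

The kernel $\cosh(xz)=\sum_kx^{2k}z^{2k}/(2k)!$ is totally positive on $[0,\infty)^2$, by the Cauchy-Binet formula and the positivity of generalized Vandermonde determinants. The variation diminishing theorem then takes the following form.

\begin{proposition}[Karlin {\cite[Chapter 5, Theorem 3.1]{K}}]\label{VD}
Let $\rho$ be a $\sigma$-finite measure on $[0,\infty)$, and let $f$ change sign $j$ times. Suppose that $g(z)=\int\cosh(xz)f(x)\,\rho(dx)$ converges absolutely for all $z$. Then $g$ changes sign at most $j$ times on $(0,\infty)$. If it does so exactly $j$ times, the signs of $f$ and $g$ occur in the same order.
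\end{proposition}

\end{document}
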